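# The Sharp Radius for Neighbourhoods of Weighted Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chua and Tunçel measure the efficiency of a semidefinite representation by the radius of a neighbourhood of a weighted central path. On this neighbourhood, a Cholesky-based map to the standard central path is a diffeomorphism. For weights $\alpha_1,\dots,\alpha_n>0$ they obtain the radius $\sqrt{\alpha_{\min}/(2\alpha_{\max})}$. For every semidefinite program with strictly feasible primal and dual, we prove the larger radius
$$\Gamma(\kappa)=\frac{2(1+\sqrt\kappa)}{1+(1+\sqrt\kappa)^2},\qquad \kappa=\max_{j\le i}\frac{\alpha_j}{\alpha_i}.$$
Whenever the maximum is attained with $j<i<n$, no larger radius is valid for all such programs. We then consider programs over a homogeneous cone of rank $r$, given in Ishi's block form and weighted by the optimal barrier. For these, $\kappa$ can be replaced by $\min\{\kappa,16r\}$. For the matrix 2-norm cones, the resulting radius is optimal up to an absolute constant.

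**Keywords:** semidefinite programming, semidefinite representations, weighted central path, Cholesky factorization, homogeneous cones, trace inequalities

**AMS Subject Classification:** 90C22, 90C51, 90C25, 15A45

## 1 Introduction, Motivation and Definitions

An optimization problem over a homogeneous cone can be rewritten as a semidefinite programming (SDP) problem. The rewriting changes the barrier, and the central path of the original problem becomes a *weighted* central path of the SDP problem. Chua and Tunçel [3] proposed to judge a representation by the size of the region on which a natural map between the weighted and the standard path is a diffeomorphism. This paper is about the size of that region.

We write $\mathbb S^n$ for the symmetric matrices of order $n$, and $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite ones. We use the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$, its norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|_2$. Each $X\in\mathbb S^n_{++}$ factors uniquely as $X=L_XL_X^T=U_XU_X^T$, where $L_X$ is lower triangular, $U_X$ is upper triangular, and both have positive diagonals.

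An *SDP pair* is given by a subspace $\mathbb L\subseteq\mathbb S^n$ and matrices $\bar X,\bar S\in\mathbb S^n$. It consists of the problems
$$\inf\{\langle\bar S,X\rangle: X\in(\bar X+\mathbb L)\cap\mathbb S^n_+\},\qquad \inf\{\langle\bar X,S\rangle: S\in(\bar S+\mathbb L^\perp)\cap\mathbb S^n_+\}.$$
We always assume that the set
$$\mathcal F:=\{(X,S)\in(\bar X+\mathbb L)\times(\bar S+\mathbb L^\perp): X\succ0,\ S\succ0\}$$
is nonempty. It is open in an affine space of the same dimension as $\mathbb S^n$.

Fix weights $\alpha\in\mathbb R^n_{++}$, put $D:=\operatorname{Diag}(\alpha)$, and define
$$\mathcal T:\mathcal F\to\mathbb S^n_{++},\quad \mathcal T(X,S):=L_S^TXL_S,\qquad\qquad \tau(T):=D^{-1/2}TD^{-1/2}.$$
For each $\mu>0$, the equation $\mathcal T(X,S)=\mu D$ has exactly one solution in $\mathcal F$ (see [1] and [3, Section 6]). These solutions form the *weighted central path*. The weights $\mathbf 1=(1,\dots,1)$ give the *standard central path*.

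**Definition 1.1.** *For $\gamma\in(0,1)$, let*
$$C_\alpha(\gamma):=\{T\in\mathbb S^n:\|\tau(T)-\mu I\|_2<\gamma\mu\text{ for some }\mu>0\}.$$
*The neighbourhoods of radius $\gamma$ of the weighted and the standard path are*
$$\hat N(\gamma):=\{(X,S)\in\mathcal F:\mathcal T(X,S)\in C_\alpha(\gamma)\},\qquad N(\gamma):=\{(X,S)\in\mathcal F:\mathcal T(X,S)\in C_{\mathbf 1}(\gamma)\}.$$

These are the neighbourhoods of [3], with a strict inequality so that they are open. The set $C_\alpha(\gamma)$ is an open convex cone containing $D$. It consists of those $T\succ0$ for which the condition number of $\tau(T)$ is less than $(1+\gamma)/(1-\gamma)$.

The map between the two paths is $\mathcal R:=\mathcal T^{-1}\circ\tau\circ\mathcal T$, so we need to know where $\mathcal T$ is invertible. For equal weights, nonsingularity of its derivative up to radius $1/\sqrt2$ goes back to Monteiro and Zanjácomo [8], who built on Monteiro and Tsuchiya [7]. The constant was raised to $\sqrt3-1$ in [3, Theorem 5.1]. For general weights, [3, Theorem 6.1 and Corollary 6.1] give the radius $\sqrt{\alpha_{\min}/(2\alpha_{\max})}$, and [3, Example 6.2] gives the upper bound $3\sqrt{\alpha_{\min}/\alpha_{\max}}$ for nonincreasing weights. Cholesky-based centres and search directions were developed further by Chua [1, 2], but we know of no later improvement of these two bounds. They leave two questions.

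- What is the exact radius as a function of the weights?
- Must the radius shrink with $\alpha_{\min}/\alpha_{\max}$ when the SDP pair actually represents a homogeneous cone problem?

**Definition 1.2.** *Let*
$$\kappa:=\max_{1\le j\le i\le n}\frac{\alpha_j}{\alpha_i},\qquad\qquad \Gamma(t):=\frac{2(1+\sqrt t)}{1+(1+\sqrt t)^2}\quad(t\ge1).$$

The function $\Gamma$ is decreasing, $\Gamma(1)=4/5$, and
$$\frac{1+\Gamma(t)}{1-\Gamma(t)}=\Big(1+\frac2{\sqrt t}\Big)^2.\tag{1}$$

In Section 3 we prove that $\mathcal T$ and $\mathcal R$ are diffeomorphisms on $\hat N(\Gamma(\kappa))$ for every SDP pair. If $\kappa=\alpha_j/\alpha_i$ for some $j<i<n$, then no larger radius has this property. The ratio of $\Gamma(t)$ to $1/\sqrt{2t}$ increases from $4\sqrt2/5>1$ to $2\sqrt2$, and $\kappa\le\alpha_{\max}/\alpha_{\min}$. So the radius of [3] is improved for every weight vector. The gain can be arbitrarily large, because $\kappa$ takes the order of the weights into account. For instance, all nondecreasing weight vectors have $\kappa=1$.

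The main tool is a trace inequality, proved in Section 2. We first treat weights that take only two values, and then reduce the general case to this one by averaging.

In Section 4 we turn to the second question. For a cone of rank $r$ in Ishi's block form, with the weights of the optimal barrier, the radius is at least $\Gamma(16r)$, however unequal the weights are.

## 2 A Trace Inequality for Triangular Matrices

For $T\in\mathbb S^n$ and a lower triangular matrix $Z$, let
$$q_T(Z):=\operatorname{tr}\big(TZ(Z+Z^T)\big).$$
As we shall see in Section 3, the sign of this form governs the invertibility of $\mathcal T$. It is convenient to rescale it. For a vector $a$ with nonzero entries and $A:=\operatorname{Diag}(a)$, let
$$Q(H,B,a):=\operatorname{tr}\big(HB(B^T+ABA^{-1})\big).$$
Then
$$q_T(Z)=Q(H,B,a)\quad\text{for}\quad H=\tau(T),\quad B=D^{1/2}Z,\quad a_i=\alpha_i^{-1/2}.\tag{2}$$

**Lemma 2.1.** *Let $\varepsilon\in(0,1]$, $\rho:=1+2\varepsilon$ and $a\in\{1,\varepsilon\}^n$. If $I\preceq H\preceq\rho^2I$ and $B$ is lower triangular, then $Q(H,B,a)\ge0$.*

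*Proof.* The function $Q$ is linear in $H$, and $\{P:0\preceq P\preceq I\}$ is the convex hull of the orthogonal projections. So we may assume that $H=I+(\rho^2-1)P$ for an orthogonal projection $P$. Put
$$Y:=-(1+\rho)PB,\qquad J:=(1+\rho)B+Y(I+\rho A).$$
Then $HB=B-2\varepsilon Y$ and $PJ=\rho YA$. Since $P(I-P)=0$, we have
$$E_1:=\operatorname{tr}\big(AY^T(Y+(1+\rho)B)\big)=0.$$
Also,
$$\operatorname{tr}\big((PJ)^2\big)=\tfrac14\|P(J+J^T)P\|_F^2-\tfrac14\|P(J-J^T)P\|_F^2\ge-\tfrac14\|J-J^T\|_F^2,$$
and therefore
$$E_2:=\operatorname{tr}\big((YA)^2\big)+\frac1{4\rho^2}\|J-J^T\|_F^2\ge0.$$

It suffices to show that $Q+E_1-\varepsilon E_2\ge0$. We expand this quantity in the entries of $B$ and $Y$. Since $B$ is lower triangular, it equals $\sum_iF_{ii}+\sum_{i>j}F_{ij}$, with the following terms. For $x=B_{ii}$ and $y=Y_{ii}$,
$$F_{ii}=2x^2+\big(2(1+\varepsilon)a_i-4\varepsilon\big)xy+(a_i-\varepsilon a_i^2)y^2.$$
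For $i>j$, $x=B_{ij}$, $y=Y_{ij}$ and $z=Y_{ji}$,
$$\begin{aligned}F_{ij}={}&x^2+a_jy^2+a_iz^2+2\big((1+\varepsilon)a_j-\varepsilon\big)xy-2\varepsilon\frac{a_i}{a_j}xz-2\varepsilon a_ia_jyz\\&-\frac{\varepsilon}{2\rho^2}\Big(2(1+\varepsilon)x+(1+\rho a_j)y-(1+\rho a_i)z\Big)^2.\end{aligned}$$
We show that each term is nonnegative for all real $x,y,z$.

*Diagonal terms.* If $a_i=1$, then $F_{ii}\ge(1-\varepsilon)(x+y)^2$. If $a_i=\varepsilon$, then $F_{ii}\ge\varepsilon(1-\varepsilon)(x-y)^2$.

*The case $a_i=a_j=1$.* Put $u:=x+y$. Using $\rho^2-4\varepsilon(1+\varepsilon)=1$, we get
$$F_{ij}=u^2+z^2-2\varepsilon uz-\frac{2\varepsilon(1+\varepsilon)^2}{\rho^2}(u-z)^2=\frac{1-\varepsilon}2(u+z)^2+\frac{1+\varepsilon}{2\rho^2}(u-z)^2.$$

*The mixed cases.* If $(a_i,a_j)=(\varepsilon,1)$, put $(u,v):=(x+y,z)$. If $(a_i,a_j)=(1,\varepsilon)$, put $(u,v):=(x-z,-y)$. In both cases,
$$F_{ij}=u^2+\varepsilon v^2-2\varepsilon^2uv-\frac\varepsilon{2\rho^2}\big(2(1+\varepsilon)u-(1+\rho\varepsilon)v\big)^2.$$
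Thus $2\rho^2F_{ij}=c_1u^2+2c_2uv+c_3v^2$, where
$$c_1=2+4\varepsilon(1-\varepsilon^2),\qquad c_2=2\varepsilon(1+\varepsilon-\varepsilon^2-2\varepsilon^3),\qquad c_3=\varepsilon(1+6\varepsilon+3\varepsilon^2-4\varepsilon^3-4\varepsilon^4).$$
This form is nonnegative, because $c_1>0$ and $c_1c_3-c_2^2=2\varepsilon(1-\varepsilon^2)\rho^3\ge0$.

*The case $a_i=a_j=\varepsilon$.* Put $u:=y-z$ and $v:=y+z$. Then
$$\begin{aligned}F_{ij}={}&x^2+\tfrac\varepsilon2(1+\varepsilon^2)u^2+\varepsilon(1+\varepsilon)xu-\frac\varepsilon{2\rho^2}\big(2(1+\varepsilon)x+(1+\rho\varepsilon)u\big)^2\\&+\tfrac\varepsilon2(1-\varepsilon)\big((1+\varepsilon)v^2-2xv\big).\end{aligned}$$
Since $(1+\varepsilon)v^2-2xv\ge-x^2/(1+\varepsilon)$, we obtain
$$2\rho^2F_{ij}\ge\Big(c_1-\frac{\varepsilon(1-\varepsilon)\rho^2}{1+\varepsilon}\Big)x^2+2(2\varepsilon^2+\varepsilon-1)\,x\,(\varepsilon u)+2(\varepsilon u)^2.$$
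The coefficient of $x^2$ is at least $2$, because $\rho\le2(1+\varepsilon)$. Moreover, $|2\varepsilon^2+\varepsilon-1|\le2$. So the right-hand side is nonnegative. ∎

For lower triangular $B$, the value $Q(H,B,a)$ is an affine function of the ratios $a_i/a_j$ with $j<i$. The next lemma writes all these ratios at once as averages of ratios of the simplest kind, at the cost of allowing signs.

**Lemma 2.2.** *Let $\varepsilon\in(0,1]$, and let $a\in\mathbb R^n_{++}$ satisfy $a_i/a_j\le1/\varepsilon$ for all $j\le i$. Then there is a random vector $\xi$ with values in $\{\pm1,\pm\varepsilon\}^n$ such that*
$$\mathbb E[\xi_i/\xi_j]=a_i/a_j\quad\text{for all }j\le i.$$

*Proof.* We first claim that for each $c\in[\varepsilon,1]$ there is a random variable $\eta\in\{\pm1,\pm\varepsilon\}$ with $\mathbb E\eta=c$ and $\mathbb E\eta^{-1}=c^{-1}$. If $\varepsilon=1$, take $\eta=1$. Otherwise let
$$u:=\frac{c^2-\varepsilon^2}{c(1-\varepsilon^2)},\qquad v:=\frac{\varepsilon(1-c^2)}{c(1-\varepsilon^2)}.$$
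These numbers are nonnegative, and
$$u+\varepsilon v=c,\qquad u+\frac v\varepsilon=\frac1c,\qquad u+v=\frac{c^2+\varepsilon}{c(1+\varepsilon)}\le1.$$
Let $\eta$ be $1$ with probability $u$, be $\varepsilon$ with probability $v$, and be a fair random sign with the remaining probability. This proves the claim.

Now put $m_j:=\max_{i\ge j}a_i$ and $c_j:=a_j/m_j\in[\varepsilon,1]$. Let $\eta_j$ be as in the claim for $c=c_j$. Since $m_1\ge\dots\ge m_n>0$, there are random signs $\sigma_1,\dots,\sigma_{n-1}$ with $\mathbb E\sigma_l=m_{l+1}/m_l$. Take all these variables independent, and set $\xi_i:=\eta_i\sigma_1\cdots\sigma_{i-1}$. For $j<i$,
$$\mathbb E\frac{\xi_i}{\xi_j}=\frac{c_i}{c_j}\prod_{l=j}^{i-1}\frac{m_{l+1}}{m_l}=\frac{a_i}{a_j}.$$
The case $j=i$ is trivial. ∎

**Theorem 2.1.** *Let $T\succ0$, and suppose that the condition number of $\tau(T)$ is at most $(1+2/\sqrt\kappa)^2$. Then $q_T(Z)\ge0$ for every lower triangular $Z$.*

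*Proof.* Let $\varepsilon:=1/\sqrt\kappa$, and let $H,B,a$ be as in (2). After scaling $T$, we may assume that $I\preceq H\preceq(1+2\varepsilon)^2I$. For $j\le i$ we have $a_i/a_j=\sqrt{\alpha_j/\alpha_i}\le1/\varepsilon$. Take $\xi$ from Lemma 2.2, and let $\Sigma$ be the diagonal matrix of its signs. Then
$$q_T(Z)=Q(H,B,a)=\mathbb E\,Q(H,B,\xi)=\mathbb E\,Q(H,B\Sigma,|\xi|).$$
The matrix $B\Sigma$ is lower triangular and $|\xi|\in\{1,\varepsilon\}^n$. So the last expression is nonnegative by Lemma 2.1. ∎

## 3 Neighbourhoods for General Weights

For $(X,S)\in\mathcal F$ and $\Delta X,\Delta S\in\mathbb S^n$, we write
$$T:=\mathcal T(X,S),\qquad W:=L_S^T(\Delta X)L_S,\qquad V:=L_S^{-1}(\Delta S)L_S^{-T}=Z+Z^T,$$
with $Z$ lower triangular. The derivative of $L_S$ in the direction $\Delta S$ is $L_SZ$. Hence the derivative of $L_S^TXL_S$ in the direction $(\Delta X,\Delta S)$ is
$$\Delta T=TZ+Z^TT+W,\qquad\text{and}\qquad\langle\Delta T,V\rangle=2q_T(Z)+\langle\Delta X,\Delta S\rangle.\tag{3}$$
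Directions tangent to $\mathcal F$ satisfy $\langle\Delta X,\Delta S\rangle=0$.

A nonsingular derivative gives only local invertibility. To pass to global invertibility we use proper local homeomorphisms, following Monteiro and Pang [6] and Monteiro and Zanjácomo [9].

**Lemma 3.1.** *Let $\gamma\in(0,1)$. If the derivative of $\mathcal T:\mathcal F\to\mathbb S^n_{++}$ is nonsingular throughout $\hat N(\gamma)$, then $\mathcal T$ is a diffeomorphism from $\hat N(\gamma)$ onto $C_\alpha(\gamma)$.*

*Proof.* Fix $(X_0,S_0)\in\mathcal F$. Every $(X,S)\in\mathcal F$ satisfies $\langle X-X_0,S-S_0\rangle=0$, so
$$\langle X,S_0\rangle+\langle X_0,S\rangle=\operatorname{tr}T+\langle X_0,S_0\rangle.$$
Also, $\det X\det S=\det T$. Let $T$ range over a compact subset of $\mathbb S^n_{++}$. The first identity bounds $X$ and $S$, and the second then keeps their eigenvalues away from zero.

Thus $\mathcal T:\hat N(\gamma)\to C_\alpha(\gamma)$ is a proper local diffeomorphism. Since $C_\alpha(\gamma)$ is connected, all fibres have the same finite cardinality. The fibre over $D$ is a single point. ∎

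In the opposite direction, a negative value of $q_T$ leads to a failure of injectivity.

**Lemma 3.2.** *Let $T\succ0$, and let $Z$ be lower triangular with nonnegative diagonal and $q_T(Z)<0$. Put $M:=U_T$. For $h\ge0$, let*
$$G_h:=I+hZ,\qquad X_h:=(M^{-1}G_h^{-T}M)(M^{-1}G_h^{-T}M)^T,\qquad S_h:=M^TG_hG_h^TM.$$
*Then there is an $h>0$ with the following property. For the SDP pair with $\bar X=X_0=I$, $\bar S=S_0$ and $\mathbb L=\operatorname{span}\{X_h-I\}$, the points $(X_0,S_0)$ and $(X_h,S_h)$ are distinct, lie in $\mathcal F$, and are both mapped to $T$ by $\mathcal T$.*

*Proof.* We have $L_{S_h}=M^TG_h$. So $L_{S_h}^TX_hL_{S_h}=T$ for all $h\geq 0$, and $S_h\ne S_0$ for $h>0$. It remains to find a positive root of
$$\varphi(h):=\langle X_h-X_0,S_h-S_0\rangle=2\operatorname{tr}T-\operatorname{tr}(TG_hG_h^T)-\operatorname{tr}(TG_h^{-1}G_h^{-T}).$$
Near zero, $\varphi(h)=-2h^2q_T(Z)+O(h^3)$, which is positive for small $h>0$. As $h\to\infty$, we have $\varphi(h)\le2\operatorname{tr}T-\operatorname{tr}(TG_hG_h^T)\to-\infty$. By continuity, a positive root exists. ∎

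We measure directions in the following pair of mutually dual norms on $\mathbb S^n$:
$$\|V\|_\alpha^2:=\sum_{i,j}\alpha_{\max\{i,j\}}V_{ij}^2,\qquad\qquad\|W\|_{\alpha*}^2:=\sum_{i,j}\frac{W_{ij}^2}{\alpha_{\max\{i,j\}}}.$$
The first is the local norm of $\Delta S$ for the dual weighted barrier, written $\|\mathcal M_*(V)\|_F$ in [3]. It satisfies $\|V\|_\alpha^2=2q_D(Z)$. The estimate in [3, Theorem 6.1] uses differently weighted norms. We choose these because they give the constant $1$ on the path itself.

**Theorem 3.1.** *Let $\alpha\in\mathbb R^n_{++}$, and write $\Gamma:=\Gamma(\kappa)$. Suppose that $(X,S)\in\mathcal F$ satisfies $\|\tau(T)-\mu I\|_2\le\gamma\mu$ with $\mu>0$ and $0\le\gamma<\Gamma$. If $\langle\Delta X,\Delta S\rangle\ge0$, then*
$$\Big(\|W\|_{\alpha*}^2+\mu^2\|V\|_\alpha^2\Big)^{1/2}\le\frac{\Gamma+\gamma}{\Gamma-\gamma}\,\|\Delta T\|_{\alpha*}.\tag{4}$$
*Moreover, for every SDP pair, $\mathcal T$ is a diffeomorphism from $\hat N(\Gamma)$ onto $C_\alpha(\Gamma)$.*

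*Proof.* By continuity, it suffices to prove (4) for $\gamma>0$. Write $\tau(T)=\mu(I+E)$ with $\|E\|_2\le\gamma$, and decompose
$$I+E=\Big(1-\frac\gamma\Gamma\Big)I+\frac\gamma\Gamma\Big(I+\frac\Gamma\gamma E\Big).$$
The eigenvalues of $I+(\Gamma/\gamma)E$ lie in $[1-\Gamma,1+\Gamma]$. Since $q_T$ is linear in $T$, Theorem 2.1 and (1) give $q_T(Z)\ge\mu(1-\gamma/\Gamma)q_D(Z)$. By (3),
$$\|\Delta T\|_{\alpha*}\|V\|_\alpha\ge\mu\Big(1-\frac\gamma\Gamma\Big)\|V\|_\alpha^2,\qquad\text{so}\qquad\mu\|V\|_\alpha\le\frac\Gamma{\Gamma-\gamma}\|\Delta T\|_{\alpha*}.\tag{5}$$

Next, we have $\Delta T=W+\mu(DZ+Z^TD)+\mu G$, where
$$G:=D^{1/2}ED^{1/2}Z+Z^TD^{1/2}ED^{1/2}.$$
We have $\|D^{1/2}Z\|_F^2\le\frac12\|V\|_\alpha^2$. For every $V'\in\mathbb S^n$, we also have
$$\|V'D^{1/2}\|_F^2=\sum_{i,j}\frac{\alpha_i+\alpha_j}2(V'_{ij})^2\le\frac{1+\kappa}2\|V'\|_\alpha^2.$$
Therefore
$$\langle G,V'\rangle=2\operatorname{tr}(ED^{1/2}ZV'D^{1/2})\le\gamma\sqrt{1+\kappa}\,\|V\|_\alpha\|V'\|_\alpha.$$
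Since $\sqrt{1+\kappa}\le1+\sqrt\kappa\le2/\Gamma$, it follows that $\|G\|_{\alpha*}\le2(\gamma/\Gamma)\|V\|_\alpha$.

The entries of $DZ+Z^TD$ are $\alpha_{\max\{i,j\}}V_{ij}$, and $\langle W,V\rangle=\langle\Delta X,\Delta S\rangle\ge0$. Hence
$$\Big(\|W\|_{\alpha*}^2+\mu^2\|V\|_\alpha^2\Big)^{1/2}\le\|W+\mu(DZ+Z^TD)\|_{\alpha*}\le\|\Delta T\|_{\alpha*}+\frac{2\gamma}\Gamma\,\mu\|V\|_\alpha.$$
Together with (5), this proves (4).

By (4), the derivative of $\mathcal T$ is injective, and hence nonsingular, at every point of $\hat N(\Gamma)$. Lemma 3.1 gives the last statement. ∎

We now show that the radius $\Gamma(\kappa)$ is exact.

**Example 3.1.** Suppose that $\kappa=\alpha_j/\alpha_i$ for some $j<i<n$. Let $\varepsilon:=1/\sqrt\kappa$ and $\rho:=1+2\varepsilon$, and let $e_1,\dots,e_n$ be the unit vectors. For $t>0$, put
$$B:=\sqrt\rho\,e_ie_j^T+e_ne_i^T,\qquad w:=\sqrt\rho\,e_j-e_n,\qquad H_t:=I+t\,ww^T.$$
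With $A=D^{-1/2}$, we have
$$BB^T=\rho\,e_ie_i^T+e_ne_n^T,\qquad BABA^{-1}=\varepsilon^{-1}\sqrt\rho\,e_ne_j^T.$$
Let $T:=D^{1/2}H_tD^{1/2}$ and $Z:=D^{-1/2}B$. By (2),
$$q_T(Z)=\rho+1+t-\frac{t\rho}\varepsilon=(1+\rho)\Big(1-\frac t{2\varepsilon}\Big).$$
The condition number of $H_t$ is $1+t(1+\rho)$, which equals $\rho^2$ at $t=2\varepsilon$.

Let $\Gamma(\kappa)<\gamma<1$. By (1), for $t$ slightly larger than $2\varepsilon$ we have both $T\in C_\alpha(\gamma)$ and $q_T(Z)<0$. Lemma 3.2 then gives an SDP pair for which $\mathcal T$ is not injective on $\hat N(\gamma)$. ∎

In the definition of $\mathcal R$, we take $\mathcal T^{-1}$ to be the inverse of $\mathcal T:N(\Gamma(1))\to C_{\mathbf 1}(\Gamma(1))$. This inverse exists by Theorem 3.1 applied to the weights $\mathbf 1$.

**Corollary 3.1.** *Let $\alpha\in\mathbb R^n_{++}$.*

1. *For every SDP pair and every $\gamma\in(0,\Gamma(\kappa)]$, the map $\mathcal R=\mathcal T^{-1}\circ\tau\circ\mathcal T$ is a diffeomorphism from $\hat N(\gamma)$ onto $N(\gamma)$. It sends each point of the weighted central path to the point of the standard central path with the same $\mu$.*
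2. *Suppose that $\kappa=\alpha_j/\alpha_i$ for some $j<i<n$, and let $\gamma\in(\Gamma(\kappa),1)$. Then there is an SDP pair for which $\mathcal T$ is not injective on $\hat N(\gamma)$. For this pair, no choice of $\mathcal T^{-1}$ makes $\mathcal R$ injective on $\hat N(\gamma)$.*

*Proof.* For the first part, note that $\gamma\le\Gamma(\kappa)\le\Gamma(1)$. So $\mathcal R$ is the composition of the diffeomorphisms
$$\hat N(\gamma)\to C_\alpha(\gamma)\to C_{\mathbf 1}(\gamma)\to N(\gamma),$$
and $\tau(\mu D)=\mu I$. The second part is Example 3.1. ∎

**Remark 3.1.** The hypothesis of the second part holds whenever $\kappa>1$ and $\alpha_{n-1}\le\alpha_n$. It also holds for $\alpha=(t,1,\dots,1)$ with $t\ge1$ and $n\ge3$. Hence, for each $n\ge3$, $\Gamma(\alpha_{\max}/\alpha_{\min})$ is the best radius that depends only on $\alpha_{\max}/\alpha_{\min}$.

For weights that violate the hypothesis, we do not determine the exact radius. If $\kappa=\alpha_j/\alpha_i>8$ with $j<i\le n$, it is still at most $\sqrt{8/\kappa}$. Indeed, the matrices $B=e_ie_j^T+e_ie_i^T/\sqrt2$ and $H=I-t(e_ie_j^T+e_je_i^T)$ give the value $2-t\sqrt{\kappa/2}$ in (2). Lemma 3.2 applies for $\sqrt{8/\kappa}<t<1$. ∎

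## 4 Neighbourhoods for Representations of Homogeneous Cones

Example 3.1, like Example 6.2 of [3], chooses the SDP pair freely. In a representation, the primal feasible region lies in a subspace that is closely tied to the weights. To exploit this, we use the block form of homogeneous cones due to Ishi [5]; see also [4, Section 3.2]. We list the blocks in the reverse of his order, so as to match the factorization $X=U_XU_X^T$.

Let $n=n_1+\dots+n_r$. For $1\le k<l\le r$, let $\mathbb V_{kl}\subseteq\mathbb R^{n_k\times n_l}$ be subspaces with the following properties.

- (V1) If $j<k<l$, $A\in\mathbb V_{jk}$ and $B\in\mathbb V_{kl}$, then $AB\in\mathbb V_{jl}$.
- (V2) If $j<k<l$, $A\in\mathbb V_{jl}$ and $B\in\mathbb V_{kl}$, then $AB^T\in\mathbb V_{jk}$.
- (V3) If $k<l$ and $A\in\mathbb V_{kl}$, then $AA^T$ is a multiple of $I_{n_k}$.

Let $\mathbb U$ be the space of block upper triangular matrices whose diagonal blocks are multiples of the identity and whose $(k,l)$ block lies in $\mathbb V_{kl}$ for $k<l$. By (V1), $\mathbb U$ is an algebra containing $I$. Let $\mathbb V:=\{U+U^T:U\in\mathbb U\}$.

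We use the following facts from [4, 5]. The cone $K:=\mathbb V\cap\mathbb S^n_+$ is homogeneous of rank $r$. We have $U_X\in\mathbb U$ for every $X\in\mathbb V\cap\mathbb S^n_{++}$. Every homogeneous cone is linearly isomorphic to a cone of this form.

**Definition 4.1.** *An SDP pair represents a problem over $K$ if $\bar X+\mathbb L\subseteq\mathbb V$. The weights of the representation are $\alpha_i:=1/n_k$ for each index $i$ in the $k$th block.*

With these weights, the barrier $-\sum_i\alpha_i\ln(U_X)_{ii}^2$ counts each diagonal block once. Its restriction to the interior of $K$ is the optimal barrier used in [3, Section 6]. Note that $\sum_i\alpha_i=r$.

**Theorem 4.1.** *Suppose that the SDP pair represents a problem over $K$ and that $\alpha$ is the weight vector of the representation. If $0<\gamma\le\Gamma(\min\{\kappa,16r\})$, then $\mathcal T$ is a diffeomorphism from $\hat N(\gamma)$ onto $C_\alpha(\gamma)$, and $\mathcal R$ is a diffeomorphism from $\hat N(\gamma)$ onto $N(\gamma)$.*

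*Proof.* By Theorem 3.1, Lemma 3.1 and the proof of Corollary 3.1, it suffices to show that the derivative of $\mathcal T$ is injective at each $(X,S)\in\hat N(\Gamma(16r))$. So let $\Delta X\in\mathbb L$ and $\Delta S\in\mathbb L^\perp$ satisfy $\Delta T=0$. By (3), $q_T(Z)=0$.

Let $U$ be the upper triangular matrix with $U+U^T=U_X^{-1}(\Delta X)U_X^{-T}$. Then $U_XU$ is the derivative of $U_X$ in the direction $\Delta X\in\mathbb V$, so $U_XU\in\mathbb U$. Since $\mathbb U$ is an algebra containing $I$, it contains $U_X^{-1}$, and hence $U\in\mathbb U$. By (V3), each block $U^{kl}$ of $U$ satisfies $\|U^{kl}\|_2^2=\|U^{kl}\|_F^2/n_k$. Therefore
$$\|U\|_2^2\le\sum_{k\le l}\|U^{kl}\|_2^2=\|D^{1/2}U\|_F^2.\tag{6}$$

Let $M:=L_S^TU_X$. This matrix is upper triangular, and $T=MM^T$. With $\dot M:=Z^TM+MU$, we have $0=\Delta T=\dot MM^T+M\dot M^T$. So $M^{-1}\dot M$ is both upper triangular and skew-symmetric, which gives $Z^TM=-MU$. Consequently,
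$$q_T(Z)=\|Z^TM\|_F^2+\langle(Z^T)^2M,M\rangle=\|MU\|_F^2+\langle MU,MU^T\rangle.$$
Write $M=\Lambda+M'$ with $\Lambda$ diagonal and $M'$ strictly upper triangular. Then $\langle MU,\Lambda U^T\rangle=\sum_iM_{ii}^2U_{ii}^2\ge0$, and so
$$q_T(Z)\ge\|MU\|_F\big(\|MU\|_F-\|M'\|_F\|U\|_2\big).\tag{7}$$

We now estimate $\Lambda$ and $M'$. Let $\lambda$ and $\lambda'$ be the smallest and largest eigenvalues of $H:=\tau(T)$, and let $g_i:=1/(H^{-1})_{ii}\ge\lambda$. From $H^{-1}=(M^{-1}D^{1/2})^T(M^{-1}D^{1/2})$ we get $(H^{-1})_{ii}\ge\alpha_i/M_{ii}^2$. Thus
$$M_{ii}^2\ge\alpha_ig_i\ge\alpha_i\lambda.\tag{8}$$
From $H+\lambda\lambda'H^{-1}\preceq(\lambda+\lambda')I$ we get the inequality of Shisha and Mond [10]:
$$H_{ii}-g_i\le\lambda+\lambda'-\frac{\lambda\lambda'}{g_i}-g_i\le\big(\sqrt{\lambda'}-\sqrt\lambda\big)^2.$$
By (1), $\sqrt{\lambda'/\lambda}<1+1/(2\sqrt r)$. Therefore
$$\|M'\|_F^2=\sum_i(T_{ii}-M_{ii}^2)\le\sum_i\alpha_i(H_{ii}-g_i)\le r\big(\sqrt{\lambda'}-\sqrt\lambda\big)^2<\frac\lambda4.\tag{9}$$

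Suppose that $U\ne0$. By (6) and (8), $\|\Lambda U\|_F\ge\sqrt\lambda\,\|U\|_2$. Then (9) gives
$$\|MU\|_F\ge\|\Lambda U\|_F-\|M'\|_F\|U\|_2>\tfrac12\sqrt\lambda\,\|U\|_2>\|M'\|_F\|U\|_2.$$
By (7), $q_T(Z)>0$, a contradiction. Hence $U=0$ and $Z=0$, that is, $\Delta X=\Delta S=0$. ∎

The last example shows that the orders of growth in both $\kappa$ and $r$ are attained.

**Example 4.1.** Consider the matrix 2-norm cone of [3, Example 1.2], in the form
$$K=\left\{\begin{pmatrix}x&u\\u^T&sI_k\end{pmatrix}\succeq0:\ x\in\mathbb S^p,\ u\in\mathbb R^{p\times k},\ s\in\mathbb R\right\}.$$
Here $r=p+1$, the block sizes are $1,\dots,1,k$, and $\kappa=k$. Let $m:=\min\{p,k\}$. Since $\Gamma(t)\ge4/(5\sqrt t)$, Theorem 4.1 gives a radius of at least
$$\Gamma(32m)\ge\frac1{20}\sqrt{\frac8m}.$$

We show that no radius $\gamma$ with $\sqrt{8/m}<\gamma<1$ is valid for all problems over $K$. Choose $t$ with $\sqrt{8/m}<t<\gamma$, and put
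$$J:=\sum_{l=1}^me_{p+l}e_l^T,\qquad\Pi:=\sum_{l=1}^ke_{p+l}e_{p+l}^T,\qquad c:=\sqrt{\frac m{2k}},$$
$$B:=J+c\Pi,\qquad H:=I-t(J+J^T).$$
With $A=D^{-1/2}$, we have $B(B^T+ABA^{-1})=JJ^T+c\sqrt k\,J+2c^2\Pi$. Let $T:=D^{1/2}HD^{1/2}$ and $Z:=D^{-1/2}B$. Then $T\in C_\alpha(\gamma)$, and (2) gives
$$q_T(Z)=2m-tm\sqrt{m/2}<0.$$

Now apply Lemma 3.2. The last $k\times k$ diagonal block of $Z$ is a multiple of $I_k$. So the same is true of the upper triangular matrix $M^{-1}G_h^{-T}M$, and hence of $X_h$. Thus $I$ and $X_h$ lie in $\mathbb V$, and the SDP pair of Lemma 3.2 represents a problem over $K$. For this pair, $\mathcal T$ is not injective on $\hat N(\gamma)$. ∎

For these cones, the largest radius valid for all problems is therefore of order $1/\sqrt{\min\{p,k\}}$, whereas [3] gives $1/\sqrt{2k}$. When $p=1$, the cone is linearly isomorphic to a second-order cone, and the radius is at least $\Gamma(32)>0.29$ in every dimension. So a small ratio $\alpha_{\min}/\alpha_{\max}$ does not by itself make a representation inefficient in this sense. For representations in block form, the rank must be large as well.
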